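\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\mom}[2]{\left\|#1\right\|_{L_{#2}}}

\title{Feature Hashing with Mixed Tabulation Matches\\ Truly Random Hashing on Every Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dahlgaard, Knudsen and Thorup [NIPS'17] proved a concentration bound for feature hashing (FH) with truly random hash functions. They carried it over to the fast mixed tabulation scheme for vectors whose support is smaller than the alphabet $\Sigma$. Freksen, Kamma and Larsen [NeurIPS'18] later made the truly random bound tight up to constant factors.

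We show that true randomness can be replaced by mixed tabulation on \emph{every} vector and for \emph{every} target dimension $m$. With $d\ge1$ derived characters, the two hash functions can be coupled so that the squared norms of the two sketches of a unit vector differ by $o(1/\sqrt m)$, except with probability $\tilde O(|\Sigma|^{-d})$. Hence all upper and lower bounds on the tails of truly random FH transfer to mixed tabulation, with their leading constants. At accuracy $\eps$ the additive loss in probability drops from $O(|\Sigma|^{1-\lfloor d/2\rfloor})$ to $\tilde O(1/(\eps^2m|\Sigma|^d))$, which we show is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}
Feature hashing, due to Weinberger et al.~\cite{WDLSA}, reduces the dimension of a vector by adding each coordinate, with a random sign, to one of $m$ buckets. It needs one hash value per non-zero, and it approximately preserves the norm when no coordinate is too large. The permitted size of a coordinate was improved by Dasgupta et al.~\cite{DKS} and by Dahlgaard et al.~\cite{DKT}, and was determined up to constant factors by Freksen et al.~\cite{FKL}. Jagadeesan~\cite{Jag} extended this to several non-zeros per column.

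\subsection{Importance of understanding dense inputs}
These bounds are proved for ideal hash functions, and the experiments in \cite{DKT} show that common fast functions can behave much worse on structured data. As a remedy, \cite{DKT} proposed the mixed tabulation scheme of \cite{DKRT}. Their guarantee comes from showing that the hash values on the support of the vector are, with high probability, fully independent. Such an argument must stop when the support outgrows the tables. But the tables are kept small in order to fit in cache, and vectors with a large support are those that gain most from being sketched.

The closest result without a limit on the support is by Houen and Thorup~\cite{HT23}. They implement the sparse Johnson--Lindenstrauss transform with mixed tabulation, with an additive error proportional to $|\Sigma|^{-d}$. Their theorem needs $\Omega(\eps^{-1}\log(1/\delta))$ non-zeros per column, so it does not cover FH, and it loses a factor exponential in the key length. One can also recover moment bounds from the high independence of double tabulation~\cite{Tho}, but this uses several derived characters for each input character.

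\subsection{Our contribution}
We prove that the error of FH has essentially the same \emph{distribution} under mixed tabulation as under truly random hashing. This holds for each individual vector, for any number of buckets, and already with one derived character. In particular, the main theorem of \cite{DKT} and its optimal form in \cite{FKL} need neither true randomness nor a sparse input. When $m$ is small compared to $|\Sigma|$ we can couple the entire sketches. We also give an input showing that our additive error is needed.

The proof separates collisions by weight. For the large ones, a hybrid argument with one difference per derived character shows closeness in total variation. The small ones form a martingale, which we approximate by a Gaussian whose variance is determined by the large ones.

Several ingredients have earlier sources. The martingale view of FH is used in \cite{DKT}, and tabulation is treated as a polynomial in random signs in \cite{HT22,HT23}. Counting tuples of keys whose characters cancel is central to \cite{DKRT}. Counting small subgraphs on which several independent hash functions all fail is the method of Aum\"uller et al.~\cite{ADW}. Hashing into groups and applying a limit theorem across the groups follows Meka and Zuckerman~\cite{MZ}.

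\section{Preliminaries}
We fix integers $c,d\ge1$. Hidden constants may depend on $c$ and $d$ only, and $C$ denotes absolute constants. Keys belong to $U=\Sigma^c$. The alphabet size $n=|\Sigma|\ge4$ and the target dimension $m$ are powers of two.

\subsection{Feature hashing}
Let $G=\F_2\times\F_2^{\lg m}$. A hash value $H(x)=(s,i)\in G$ gives the key $x$ the sign $\sgn(x)=(-1)^s$ and the bucket $h(x)=i$. The sketch of $v\in\R^U$ is the vector in $\R^m$ whose $i$th entry is $\sum_{x:h(x)=i}\sgn(x)v_x$. Thus sign and bucket come from one hash value, as suggested in \cite{DKT}.

\subsection{Mixed tabulation}
A simple tabulation function looks up each character of the key in its own random table and XORs the results. Mixed tabulation~\cite{DKRT} computes $d$ \emph{derived characters} with independent simple tabulation functions $g_1,\dots,g_d:U\to\Sigma$. We write $g=(g_1,\dots,g_d)$ and note that $\Pr[g_j(x)=g_j(y)]=1/n$ for $x\ne y$. A \emph{cell} is a pair of a position and a character. The key $x$ reads the cells
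\[
\tilde x=\{(i,x_i):1\le i\le c\}\cup\{(c+j,g_j(x)):1\le j\le d\}.
\]
Each cell $\alpha$ holds an independent uniform value $T[\alpha]\in G$. For a set $\pi$ of cells let $T[\pi]=\bigoplus_{\alpha\in\pi}T[\alpha]$. The hash value of $x$ is $H(x)=T[\tilde x]$.

\section{Feature Hashing on Arbitrary Vectors}
Let $v'$ denote the sketch of $v$ under mixed tabulation, and $v''$ its sketch under truly random hashing. Our main result is the following. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
There is $K=K(c,d)\ge2$ such that for all $n,m$, all $v\in\R^U$ with $\|v\|_2=1$, and all $\eta>0$, the two hash functions can be coupled so that
\[
\Pr\left[\,\bigl|\|v'\|_2^2-\|v''\|_2^2\bigr|>\frac{\eta}{\sqrt m}\right]
\le\left(\eta^{-2}+\eta^{-K}\right)\frac{\ln^K(n+\eta)}{n^d}\,.
\]
\end{theorem}

The coupling depends on $v$. The standard deviation of $\|v''\|_2^2$ is $\sqrt{2(1-\|v\|_4^4)/m}$, so $1/\sqrt m$ is the natural scale. With $\eta=1/\ln n$ we are below that scale and fail with probability $(\ln n)^{O(1)}n^{-d}$, whatever $m$ is.

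Freksen et al.~\cite{FKL} show that for $C\eps^{-2}\lg(1/\delta)\le m<2/(\eps^2\delta)$, the largest bound on $\|v\|_\infty$ that ensures $\Pr[|\|v''\|_2^2-1|\ge\eps]\le\delta$ is within absolute constant factors of
\[
\nu=\sqrt\eps\,\min\left\{\frac{\lg\frac{\eps m}{\lg(1/\delta)}}{\lg(1/\delta)},\ \sqrt{\frac{\lg\frac{\eps^2m}{\lg(1/\delta)}}{\lg(1/\delta)}}\right\}.
\]
For larger $m$ every unit vector works. Theorem~\ref{thm:main} now gives the following.

\begin{corollary}\label{cor}
Let $\|v\|_2=1$, $\eps,\gamma\in(0,1)$ and $m\ge\eps^{-2}$. Put $F(t)=\Pr[|\|v''\|_2^2-1|\ge t]$. Then
\[
F((1+\gamma)\eps)-\rho\le\Pr\left[|\|v'\|_2^2-1|\ge\eps\right]\le F((1-\gamma)\eps)+\rho,
\qquad \rho=\frac{2(\ln(n+m)/\gamma)^K}{\eps^2m\,n^d}\,.
\]
In particular, if $\delta\le1/2$, $m\ge C\eps^{-2}\lg(1/\delta)$ and $\|v\|_\infty\le\nu/C$ for a suitable absolute constant $C$, then
\[
\Pr\left[1-\eps<\|v'\|_2^2<1+\eps\right]\ge1-\delta-\frac{\ln^{O(1)}(n+m)}{\eps^2m\,n^d}\,.
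\]
\end{corollary}

For the first claim take $\eta=\gamma\eps\sqrt m$. For the second take $\gamma=1/2$, and note that halving $\eps$ changes $\nu$ by a constant factor.

For comparison, \cite[Theorem 1]{DKT} obtains failure probability $4\delta$ from truly random hashing when $m\ge16\eps^{-2}\lg(1/\delta)$ and
$\|v\|_\infty\le\frac16\sqrt{\eps\log(1+4/\eps)/(\log(1/\delta)\log(m/\delta))}$.
Its version for mixed tabulation \cite[Corollary 1]{DKT} also needs a support of size at most $n/(1+\Omega(1))$, which forces $\eps=\Omega(1/n)$. It adds $O(n^{1-\lfloor d/2\rfloor})$ to the failure probability, so it says nothing for $d\le3$. Corollary~\ref{cor} allows all $n^c$ coordinates to be non-zero, arbitrarily small $\eps$, and $d=1$. For $d=4$, the value in the sample implementation of \cite{DKT}, the additive term goes from $O(n^{-1})$ to $\tilde O(n^{-4})$. Taking $\gamma=1/\ln n$ shows that leading constants are preserved too.

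For small $m$ we can couple the whole sketches of several vectors at once. This covers inner products and other Lipschitz functions of the hashed data.

\begin{theorem}\label{thm:whole}
There is $K=K(c,d)$ with the following property. Let $v\in\R^{U\times k}$ have Frobenius norm $1$, let $v',v''\in\R^{m\times k}$ be its column-wise sketches, and let $\eta\in(0,1]$. The two hash functions can be coupled so that
\[
\Pr\left[\|v'-v''\|_F>\eta\right]\le(km\ln n/\eta)^K\,n^{-d}\,.
\]
\end{theorem}

\section{A structured input}
The additive term cannot be removed, even for very flat vectors.

\begin{theorem}\label{thm:lower}
Let $c\ge2$ and $\eps=1/t$ for an integer $2\le t\le\min\{n,\sqrt m\}$. Let $v$ be the normalized indicator vector of $I\times\Sigma^{c-1}$, where $I\subseteq\Sigma$ has size $t$. Then
$\Pr[|\|v'\|_2^2-1|\ge\eps]=\Omega(1/(\eps^2m\,n^d))$.
\end{theorem}

Here $\|v\|_\infty^2\le\eps/n$. If $n$ is large and $\ln^2n\le\eps^2m\le n$, the bound of \cite{FKL} gives $F(\eps/2)\le n^{-d-2}$. So for $\eta=\eps\sqrt m/2$ every coupling fails with probability $\Omega(\eta^{-2}n^{-d})$. This matches Theorem~\ref{thm:main} and Corollary~\ref{cor} up to the logarithmic factors.

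\section{Conclusion}
Down to probability $\tilde O(n^{-d})$, mixed tabulation gives the same norm distortion in FH as a truly random function, regardless of the density of the input and the number of buckets. The result is asymptotic in the alphabet size. We have not optimized $K$, and the bounds give no numerical guarantee for 8-bit characters. We leave open whether the logarithmic factors can be removed.

\appendix
\section{Omitted proofs}\label{app}

\subsection{Tools}
Write $\mom Yr=(\E|Y|^r)^{1/r}$ and let $r\ge2$. We use the following published results.
\begin{itemize}
\item \emph{Bonami's inequality} \cite[Theorem 9.21]{OD}. A polynomial $P$ of degree at most $D$ in independent uniform signs satisfies $\mom Pr\le r^{D/2}\mom P2$.
\item \emph{Martingale inequalities} \cite{Bur,Hit,Gar,Dav}. Let $D_i$ be martingale differences, and let $\E_i$ denote expectation given the past before step $i$. Then $\mom{\sum D_i}r$ and $\mom{(\sum D_i^2)^{1/2}}r$ are within a factor $r$ of each other (Burkholder), and
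\begin{equation}\label{eq:ros}
\mom{\textstyle\sum D_i}r\le Cr\Bigl(\mom{(\textstyle\sum\E_iD_i^2)^{1/2}}r+\bigl(\textstyle\sum\E|D_i|^r\bigr)^{1/r}\Bigr).
\end{equation}
For $Y_i\ge0$ and $p\ge1$ we have $\mom{\sum\E_iY_i}p\le p\mom{\sum Y_i}p$ (dual Doob). For Brownian motion $B$ and predictable $\phi$ we have $\mom{\int\phi\,dB}r\le Cr\mom{(\int\phi^2)^{1/2}}r$.
\item \emph{Zaitsev's theorem} \cite[Theorem 1.1]{Zai}, in the coupling form given by \cite{Str}. Let $S$ be a sum of independent centered vectors in $\R^N$ of norm at most $a$, and let $t>0$. Then $S$ can be coupled with a centered Gaussian $S^*$ of the same covariance so that $\Pr[\|S-S^*\|_2>t]\le CN^3\exp(-t/(CN^3a))$.
\end{itemize}

We also need the following form of Skorokhod's embedding (see \cite{HH}).

\begin{lemma}\label{lem:sk}
Let $\xi_1,\dots,\xi_N$ be independent uniform signs, let $b_i$ be a function of $\xi_1,\dots,\xi_{i-1}$, and let $V\ge0$ be a number. There is a coupling with a standard normal $Z$ such that for all $r\ge2$,
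\[
\E\Bigl|\sum b_i\xi_i-\sqrt VZ\Bigr|^{2r}\le(Cr^4)^r\,\E\Bigl(\bigl|\textstyle\sum b_i^2-V\bigr|+\bigl(\sum b_i^4\bigr)^{1/2}\Bigr)^r.
\]
\end{lemma}
\begin{proof}
In step $i$, run a Brownian motion $B$ until it has moved by $|b_i|$, and define $\xi_i$ by letting the move be $b_i\xi_i$. If $b_i=0$, toss a coin instead. The step takes time $b_i^2\zeta_i$, where $\zeta_i$ is independent of the past and distributed as the exit time from $[-1,1]$. Thus $\E\zeta_i=1$ and $\mom{\zeta_i}r\le Cr$. For the total time $\theta$, inequality \eqref{eq:ros} gives $\mom{\theta-\sum b_i^2}r\le Cr^2\mom{(\sum b_i^4)^{1/2}}r$. Put $Z=B(V)/\sqrt V$, or any standard normal if $V=0$. The difference to be bounded is $B(\theta)-B(V)=\int(1_{t\le\theta}-1_{t\le V})\,dB$. The square of its $L_{2r}$ norm is at most $Cr^2\mom{\theta-V}r$.
\end{proof}

\subsection{Collisions and patterns}
We represent truly random hashing as $H(x)=T[\tilde x]$ too, by replacing the $c$ input cells of $x$ with one cell private to $x$ and keeping the derived cells. The resulting function is truly random and independent of $g$. We call this the \emph{random model} and the original the \emph{mixed model}. Both use the same $g$.

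For an unordered pair $e=\{x,y\}$ of distinct keys define the \emph{weight} $w_e=2v_xv_y$ and the \emph{pattern} $\pi(e)=\tilde x\triangle\tilde y\ne\emptyset$. Let $\kappa(s,i)=(-1)^s1_{i=0}$ and $\kappa_e=\kappa(T[\pi(e)])$. The pair \emph{collides} if $\kappa_e\ne0$. The squared norm of the sketch is $1+X$, where
\[
X=\sum_ew_e\kappa_e\,,\qquad\sum_ew_e^2\le2\,.
\]
Given $g$, pairs whose patterns have rank $t$ over $\F_2$ all collide with probability $m^{-t}$.

With $g$ fixed, we write $Y\lesssim a$ if $\mom Yr\le(r\ln n)^{O(1)}a$ for all $r\ge2$. Such bounds can be added and, by H\"older's inequality, multiplied. They survive a maximum over $n$ variables, as one sees from moments of order $r+\ln n$. By Markov's inequality, $Y\lesssim a$ implies $|Y|\le(\ln n)^{O(1)}a$ except with probability $n^{-d}$.

Let $\chi$ range over the $m$ characters $(s,i)\mapsto(-1)^{s+u\cdot i}$ of $G$. Then $\kappa=\frac1m\sum_\chi\chi$. For each $\chi$ the values $\chi(T[\alpha])$ are independent uniform signs. So for distinct sets $\pi$ of $O(1)$ cells, Bonami's inequality gives
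\begin{equation}\label{eq:crude}
\sum_\pi u_\pi\kappa(T[\pi])\lesssim\Bigl(\sum_\pi u_\pi^2\Bigr)^{1/2}.
\end{equation}
Call a tuple of keys \emph{even} if each character occurs an even number of times in each of the $c$ input positions. Bonami's inequality for $\sum_x|v_x|\prod_{i\le c}\xi_{i,x_i}$, with independent signs $\xi_{i,a}$, gives
\begin{equation}\label{eq:even}
\sum_{(y_1,\dots,y_{2t})\text{ even}}|v_{y_1}\cdots v_{y_{2t}}|\le(2t)^{ct}.
\end{equation}

For small coefficients we gain a factor $\sqrt m$ over \eqref{eq:crude}. Finer bounds of this kind for simple tabulation appear in \cite{HT22}.

\begin{lemma}\label{lem:mom}
Let $\pi$ range over distinct non-empty sets of at most $D$ cells. Suppose that $|u_\pi|\le M$ and $\sigma^2:=\frac1m\sum u_\pi^2\le M^2$. For an absolute constant $C_0$, all $z\in G$ and all $r\ge2$,
\[
\mom{\textstyle\sum_\pi u_\pi\kappa(T[\pi]\oplus z)}r\le(C_0r)^D(\sigma^2M^{r-2})^{1/r}\le(C_0r)^DM\,.
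\]
\end{lemma}
\begin{proof}
We use induction on $D$. For $D=0$ the sum is empty. Order the cells. Let $S_\alpha$ be the sum of the terms whose last cell is $\alpha$, and let $\sigma_\alpha^2$ be their share of $\sigma^2$. Flipping the sign bit of $T[\alpha]$ negates $S_\alpha$, so these are martingale differences. By orthogonality of the characters,
\[
\E_\alpha S_\alpha^2=\frac1{m^2}\sum_\chi\Bigl(\sum_{\max\pi=\alpha}u_\pi\chi(T[\pi\setminus\{\alpha\}])\Bigr)^2.
\]
By Bonami's inequality this has $L_{r/2}$ norm at most $r^{D-1}\sigma_\alpha^2$. So the first term in \eqref{eq:ros} is at most $r^{(D-1)/2}\sigma$, and $\sigma\le(\sigma^2M^{r-2})^{1/r}$.

For the second term, condition on $T[\alpha]$ and apply the induction hypothesis to the non-empty sets $\pi\setminus\{\alpha\}$, with the shift $z\oplus T[\alpha]$. The possible term $\pi=\{\alpha\}$ has $r$th moment $|u_\pi|^r/m\le\sigma_\alpha^2M^{r-2}$. Hence $\mom{S_\alpha}r\le2(C_0r)^{D-1}(\sigma_\alpha^2M^{r-2})^{1/r}$. Now \eqref{eq:ros} gives the claim with $C_0=3C$.
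\end{proof}

In the mixed model different pairs may share a pattern. Using the patterns of that model, define the following functions of $g$:
\[
\Gamma_\pi=\sum_{\substack{(e,e'):\,e\ne e'\\ \pi(e)=\pi(e')=\pi}}|w_ew_{e'}|\,,\qquad
\Gamma=\sum_\pi\Gamma_\pi\,,\qquad
W_j=\sum_{\substack{e=\{x,y\}\\ g_j(x)=g_j(y)}}w_e^2\,.
\]
A pair is \emph{$M$-crowded} if its pattern in the mixed model has $\Gamma_\pi>M^2$. There are at most $\Gamma/M^2$ such patterns. So in the mixed model,
\begin{equation}\label{eq:crowd}
\Pr[\text{some $M$-crowded pair collides}\mid g]\le\Gamma/(mM^2)\,.
\end{equation}

\begin{lemma}\label{lem:pairs}
Fix $g$ and numbers $b_e$ with $|b_e|\le\min\{|w_e|,M\}$. In the mixed model assume also that $b_e=0$ for all $M$-crowded pairs. Then, in either model,
\[
\sum_eb_e\kappa_e\lesssim M+\sqrt{\bigl(\Gamma+\textstyle\sum_eb_e^2\bigr)/m}\,.
\]
\end{lemma}
\begin{proof}
In the random model the patterns are distinct, and Lemma~\ref{lem:mom} applies directly. In the mixed model merge the terms with equal patterns. The sum $u=\sum_{\pi(e)=\pi}|b_e|$ satisfies $u^2\le\sum_{\pi(e)=\pi}b_e^2+\Gamma_\pi$. If $u\ne0$, this is at most $Mu+M^2$, so $u\le2M$. Now apply Lemma~\ref{lem:mom}.
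\end{proof}

For $\tau\in(0,1]$ we call $g$ \emph{$\tau$-good} if $\Gamma\le\tau^2$ and $W_j\le\tau^2$ for some $j$. We then fix the first such $j$ and split the keys into \emph{groups} $U_a=g_j^{-1}(a)$. The \emph{mass} of a set of keys is the sum of their $v_x^2$. A group is \emph{heavy} if its mass exceeds $\tau$, and \emph{light} otherwise. In each heavy group we pick a key with the largest $|v_x|$ as its \emph{leader} and call the other keys \emph{followers}.

\begin{lemma}\label{lem:good}
We have $\E\Gamma=O(n^{-d})$, and $g$ is $\tau$-good except with probability $O(\tau^{-2d}n^{-d})$. If $g$ is $\tau$-good, the followers have total mass at most $\tau$.
\end{lemma}
\begin{proof}
Suppose $e\ne e'$ have the same pattern. Then their four keys form an even tuple, and a key of $e\setminus e'$ shares each derived character with another key of $e\cup e'$. The latter has probability at most $(3/n)^d$, so \eqref{eq:even} bounds $\E\Gamma$. The $W_j$ are independent with mean at most $2/n$, and Markov's inequality gives the second claim. Finally, a heavy group of mass $\mu$ with leader $x$ contributes $2(\mu^2-\sum_{y\in U_a}v_y^4)\ge2\tau(\mu-v_x^2)$ to $W_j\le\tau^2$.
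\end{proof}

\subsection{Large collisions}
\begin{lemma}\label{lem:tv}
Let $M>0$, $\lambda=1/(mM^2)$ and $E=\{e:|w_e|>M\}$. Let $\mathrm{TV}(g)$ be the total variation distance between the laws of $(\kappa_e)_{e\in E}$ in the two models, given $g$. Then
$\E\,\mathrm{TV}(g)=O((\lambda+\lambda^{d+1})n^{-d})$.
\end{lemma}
\begin{proof}
Fix $g$. Let $H$ be the mixed tabulation function and $R$ an independent truly random function. Let $f:G^U\to\{0,1\}$ depend only on $(\kappa_e)_{e\in E}$. For $S\subseteq U$ let $P_S$ be the operator that averages over the hash values on $S$, so $P_SP_{S'}=P_{S\cup S'}$. Order the keys and let $U_{<x}$ be the set of keys before $x$. Telescoping gives
\[
\E f(H)-\E f(R)=\sum_x\E\bigl[((1-P_{\{x\}})P_{U_{<x}}f)(H)\bigr].
\]
Put $N_0(x)=\{x\}$ and $N_j(x)=\{y\ne x:g_j(y)=g_j(x)\}$ for $1\le j\le d$. Because of the cell $(c+j,g_j(x))$, the value $H(x)$ is uniform and independent of the values outside $N_j(x)\cup\{x\}$. Hence $\E[((1-P_{\{x\}})P_{N_j(x)}\phi)(H)]=0$ for every function $\phi$ and every $j\ge1$. We may therefore insert the operator $\prod_{j=1}^d(1-P_{N_j(x)})$ in the term of $x$ without changing it. That term then equals
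\begin{equation}\label{eq:cube}
\E\sum_{J\subseteq\{0,\dots,d\}}(-1)^{|J|}f(H_{x,J})\,,
\end{equation}
where $H_{x,J}$ agrees with $R$ on $U_{<x}\cup\bigcup_{j\in J}N_j(x)$ and with $H$ elsewhere.

Form a graph with two copies of each key, one hashed by $H$ and one by $R$. For each pair in $E$ include all four edges between its copies. There are at most $8\lambda m$ edges. Call a key \emph{active} if one of its copies lies on a colliding edge, that is, an edge whose ends get the same bucket. Switching inactive keys between $H$ and $R$ does not affect $f$. So the sum in \eqref{eq:cube} vanishes unless each of $N_0(x),\dots,N_d(x)$ contains an active key. Call $x$ \emph{blocked} in that case. This notion does not involve $f$, so $\E\,\mathrm{TV}(g)$ is at most $2^{d+1}$ times the expected number of blocked keys.

Let $x$ be blocked, with active keys $y_j\in N_j(x)$. Start with a colliding edge at a copy of $x$. For $j=1,\dots,d$, add a colliding edge at a copy of $y_j$ unless a copy of $y_j$ is already covered. This gives an ordered forest with at most $d+1$ edges, and no $g_j$ is injective on its keys. For any fixed set of $O(1)$ keys, the probability that no $g_j$ is injective is $O(n^{-d})$. Give each $R$-copy a single private cell, so that each edge has a non-empty pattern. The first edge determines $x$ up to two choices, so it suffices to count the following two kinds of witnesses.

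\emph{The patterns of the forest are independent.} There are at most $(8\lambda m)^\ell$ forests with $\ell$ edges. Each is a witness with probability $O(n^{-d}m^{-\ell})$. The contribution is $O(\lambda^\ell n^{-d})$, where $1\le\ell\le d+1$.

\emph{The patterns are dependent.} As the witness take the shortest dependent prefix. It has $\ell\le d+1$ edges and rank $\ell-1$, and it contains $t\ge2$ edges whose patterns sum to zero. In this subforest each $R$-copy has even degree, and the cells of the $H$-copies cancel. So the keys of its $2t$ endpoints form an even tuple. By \eqref{eq:even} there are only $O(M^{-t})=O((\lambda m)^{t/2})$ choices for these edges. A leaf of the subforest is an $H$-copy, and each of its derived cells must be cancelled by a different key. So again no $g_j$ is injective. The contribution is
\[
O\bigl((\lambda m)^{t/2}(\lambda m)^{\ell-t}m^{-(\ell-1)}n^{-d}\bigr)=O\bigl(\lambda^{\ell-t/2}m^{1-t/2}n^{-d}\bigr).
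\]
Since $t\ge2$ and $1\le\ell-t/2\le d$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:whole}}
Let $v_x\in\R^k$ be the rows of $v$. Define weights, masses and goodness from the unit vector $(\|v_x\|_2)_x$. Fix a $\tau$-good $g$ and consider either model. We apply the orthogonal Walsh--Hadamard transform to the buckets. The sketch of a key set $S$ then has the rows $m^{-1/2}\sum_{x\in S}\chi(H(x))v_x$. By the inequalities of Bonami and Minkowski,
\begin{equation}\label{eq:mass}
\|\text{sketch of }S\|_F\lesssim\sqrt{\text{mass of }S}\,.
\end{equation}
So the followers contribute $\lesssim\sqrt\tau$, and the sketches $y_a$ of the light groups satisfy $\max_a\|y_a\|_F\lesssim\sqrt\tau$.

Condition on all cells except $(c+j,a)$ for light $a$. Row $\chi$ of $y_a$ is now a fixed vector times $\chi(T[(c+j,a)])$. Thus the $y_a$ are independent and centered, their norms are fixed, and different rows are uncorrelated. The covariance $\Lambda$ of $\sum y_a$ is block diagonal with blocks $(A+A_\chi)/m$. Here $A=\sum v_xv_x^\top$, summed over the keys of light groups, and
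\[
A_\chi=\sum_{e=\{x,y\}\text{ inside a light group}}\chi(T[\pi(e)])\,(v_xv_y^\top+v_yv_x^\top)\,.
\]
Given only $g$, each entry of $A_\chi$ has second moment at most $W_j+\Gamma\le2\tau^2$. Let $\Lambda_0$ be block diagonal with all blocks $A/m$. Bonami's inequality gives $\|\Lambda-\Lambda_0\|\le\frac1m\sum_\chi\|A_\chi\|_F\lesssim k\tau$ in operator norm.

Apply Zaitsev's theorem conditionally. It gives a standard Gaussian $Z\in\R^{km}$, independent of the cells we conditioned on, such that
\[
\bigl\|\textstyle\sum y_a-\Lambda^{1/2}Z\bigr\|_F\le(km\ln n)^{O(1)}\max_a\|y_a\|_F
\]
except with probability $n^{-d}$. Also $\|\Lambda^{1/2}-\Lambda_0^{1/2}\|\le\|\Lambda-\Lambda_0\|^{1/2}$ by \cite[Theorem X.1.1]{Bha}. So, except with probability $O(n^{-d})$, the sketch is within $(km\ln n)^{O(1)}\sqrt\tau$ of
\[
(\text{sketch of the leaders})+\Lambda_0^{1/2}Z\,.
\]
The leaders lie in distinct groups, so their hash values are independent and uniform. They are also independent of $Z$, and $\Lambda_0$ depends only on $g$. The displayed variable therefore has the same law in both models. Draw it once, and draw the tables of each model from their conditional law given it. Taking $\tau=\eta^2/(km\ln n)^{O(1)}$ and using Lemma~\ref{lem:good} completes the proof. \qed

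\subsection{Proof of Theorem~\ref{thm:main}}
We begin with $\eta\le1$, where we need failure probability $(\ln n/\eta)^{O(1)}n^{-d}$. Put
\[
\beta=\eta^2/(\ln n)^{K_1},\qquad\tau=\beta^7,\qquad M_1=\beta/\sqrt m,\qquad M_2=\beta^3/\sqrt m\,.
\]
Here $K_1=K_1(c,d)$ is sufficiently large, and in particular $\beta\le1/32$. The exponents hidden in $\lesssim$ will not depend on $K_1$.

Suppose first that $m<\tau^{-2}$. By \eqref{eq:mass} we have $\|v''\|_2\le L$ except with probability $n^{-d}$, for some $1\le L\le(\ln n)^{O(1)}$. Theorem~\ref{thm:whole} with $k=1$ and tolerance $\eta/(3L\sqrt m)$ then gives the claim.

So assume $m\ge\tau^{-2}$. Fix a $\tau$-good $g$ and order the groups with the heavy ones first. Write $e\to a$ if $a$ is light, one key of $e$ lies in $U_a$, and the other lies in an earlier group. Then
\begin{equation}\label{eq:back}
\sum_{e\to a}w_e^2\le4\tau\,.
\end{equation}
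A pair is \emph{big} if $|w_e|>M_1$, \emph{tiny} if $|w_e|\le M_2$, and \emph{crowded} if it is $M_2$-crowded. It is \emph{ordinary} if it is neither big nor crowded and $e\to a$ for some $a$. These classes depend only on $g$ and are the same in both models. Define
\[
\Delta_a=\sum_{e\to a\text{ ordinary}}w_e\kappa_e\,,
\]
and let $\Delta_a^\circ$ be the same sum without the tiny pairs. Steps 1--4 apply to either model.

\paragraph{Step 1: Removing exceptional pairs.}
Write $X=X_{\rm big}+\sum_a\Delta_a+X_{\rm cr}+X_{\rm rest}$. Here $X_{\rm big}$ collects the big pairs and $X_{\rm cr}$ the crowded pairs that are not big.

A pair in $X_{\rm rest}$ lies inside a group, contains a follower, or joins two leaders. There are at most $1/\tau$ leaders, so the squared weights sum to at most $\tau^2+4\tau+M_1^2/\tau^2=O(\beta^2)$. Lemma~\ref{lem:pairs} gives $X_{\rm rest}\lesssim M_1$.

In the mixed model, $X_{\rm cr}=0$ except with probability $\Gamma\beta^{-6}$, by \eqref{eq:crowd}. For the random model, note that the non-big pairs with a given mixed pattern $\pi$ have squared weights summing to at most $M_1^2+\Gamma_\pi$. Indeed, each square other than the largest is at most the product of that weight and the largest weight, in absolute value. Summing over crowded patterns gives at most $\Gamma(\beta^{-4}+1)\le\beta^2$. So $X_{\rm cr}\lesssim M_1$ in the random model.

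\paragraph{Step 2: The quadratic variation.}
Lemma~\ref{lem:pairs} and \eqref{eq:back} give
\begin{equation}\label{eq:incr}
\max_a|\Delta_a|\lesssim M_1,\qquad\max_a|\Delta_a-\Delta_a^\circ|\lesssim M_2,\qquad\sum_a\Delta_a\lesssim m^{-1/2}.
\end{equation}
Reveal first all cells outside position $c+j$, and then the cells $(c+j,a)$ in order. The $\Delta_a$ are martingale differences, so Burkholder's inequality gives $(\sum\Delta_a^2)^{1/2}\lesssim m^{-1/2}$. Multiplying by $\max_a|\Delta_a|$ we get
\begin{equation}\label{eq:four}
\Bigl(\sum_a\Delta_a^4\Bigr)^{1/2}\lesssim\beta/m\,.
\end{equation}
The square function of the martingale $\sum(\Delta_a^2-\E_a\Delta_a^2)$ is at most $(\sum\Delta_a^4)^{1/2}+(\sum\E_a\Delta_a^4)^{1/2}$. By \eqref{eq:four}, dual Doob and Burkholder, this martingale is $\lesssim\beta/m$. Next, orthogonality of the characters gives
\[
m\sum_a\E_a\Delta_a^2=\sum_a\ \sum_{e,e'\to a\text{ ordinary}}w_ew_{e'}\,\kappa(T[\pi(e)\triangle\pi(e')])\,.
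\]
Write $e=\{x,y\}$ and $e'=\{x',y'\}$ with $x,x'\in U_a$.

For the terms with $x\ne x'$, merge equal sets of cells and use \eqref{eq:crude}. The Euclidean norm of the merged coefficients can only grow if we take absolute values and add further non-negative terms. Hence it is at most $\mom{4\Phi\Psi^2}2$, where
\[
\Phi=\sum_{f=\{x,x'\}\text{ inside a group}}|w_f|\sgn(x)\sgn(x'),\qquad\Psi=\sum_y|v_y|\sgn(y)\,.
\]
We have $\E\Phi^2\le W_j+\Gamma\le2\tau^2$ and $\E\Psi^2=1$. By H\"older and Bonami these terms are $\lesssim\tau$.

The terms with $x=x'$ add up to $\sum_{e\text{ ordinary}}w_e^2+\sum_fb_f\kappa_f$. Here $f=\{y,y'\}$ ranges over pairs, $b_f$ depends only on $g$, and $|b_f|\le4|w_f|$. No pair is $2\sqrt\tau$-crowded, since $\Gamma\le\tau^2$. So by Lemma~\ref{lem:pairs} the pairs with $|w_f|\le2\sqrt\tau$ contribute $\lesssim\sqrt\tau+m^{-1/2}\le\beta$. We conclude that
\begin{equation}\label{eq:qv}
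\sum_a\Delta_a^2-Q\lesssim\frac\beta m\,,\qquad\text{where}\quad Q=\frac1m\Bigl(\sum_{e\text{ ordinary}}w_e^2+\sum_{|w_f|>2\sqrt\tau}b_f\kappa_f\Bigr).
\end{equation}
Each pair $f$ in the last sum has both keys in heavy groups. It is not tiny, since $M_2\le\tau$.

\paragraph{Step 3: Freezing a few groups.}
Call $a$ a \emph{seed} if some big pair $e\to a$ collides. Say that $a$ \emph{points to} $a'$ if some colliding non-tiny pair $e\to a$ has its other key in $U_{a'}$. Let $\mathcal A$ consist of the heavy groups, the seeds, and all groups reachable from seeds. This set depends only on the bucket bits of the tables.

There are at most $2m/\beta^2$ big pairs. Pairs $e\to a$ with distinct $a$ have independent patterns, since their last cells in position $c+j$ are distinct. So there are $t$ or more seeds with probability at most $(2/\beta^2)^t/t!$, and the number of seeds is $\lesssim\beta^{-2}$.

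If $t$ other groups can be reached from a given group, there is a rooted tree of $t$ pointers starting there. It has at most $4^t$ possible shapes. By \eqref{eq:back}, each pointer arises from one of at most $4\tau/M_2^2=4\beta m$ pairs. The patterns of these $t$ pairs are independent, because their cells in position $c+j$ form the edges of a tree. The probability is thus at most $(16\beta)^t\le2^{-t}$. So the largest reachable set has size $\lesssim1$, and the number of light groups in $\mathcal A$ is $\lesssim\beta^{-2}$. Heavy groups have $\Delta_a=\Delta_a^\circ=0$, so \eqref{eq:incr} gives
\begin{equation}\label{eq:drop}
\sum_{a\in\mathcal A}|\Delta_a-\Delta_a^\circ|\lesssim\beta^{-2}M_2=M_1,\qquad
\sum_{a\in\mathcal A}|\Delta_a^2-(\Delta_a^\circ)^2|\lesssim M_1^2\,.
\end{equation}

\paragraph{Step 4: The Gaussian part.}
Define
\[
Y=X_{\rm big}+\sum_{a\in\mathcal A}\Delta_a^\circ\,,\qquad V=\max\Bigl\{0,\ Q-\sum_{a\in\mathcal A}(\Delta_a^\circ)^2\Bigr\}.
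\]
The pair $(Y,V)$ is a function of $g$ and of the values $\kappa_e$ of the non-tiny pairs, and it is the same function in both models.

Let $\xi_a$ be the sign stored in the cell $(c+j,a)$. Condition on all bucket bits, which fixes $\mathcal A$, and on all sign bits except $\xi_a$ for $a\notin\mathcal A$. The remaining signs are independent and uniform. The conditioning fixes $Y$ and $V$. Indeed, every colliding pair that occurs in them either has both keys in groups of $\mathcal A$, or lies inside one group, whose sign then cancels. For $a\notin\mathcal A$, the increment $\Delta_a$ is $\xi_a$ times a function of earlier signs.

By \eqref{eq:qv} and \eqref{eq:drop} we have $\sum_{a\notin\mathcal A}\Delta_a^2-V\lesssim\beta/m$. Apply Lemma~\ref{lem:sk} conditionally, average its conclusion, and use \eqref{eq:four}. We obtain a standard normal $Z$, independent of $(Y,V)$, with $\sum_{a\notin\mathcal A}\Delta_a-\sqrt VZ\lesssim\sqrt{\beta/m}$. Together with Step 1 and \eqref{eq:drop}, this shows that
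\begin{equation}\label{eq:final}
\bigl|X-Y-\sqrt VZ\bigr|\le(\ln n)^{O(1)}\sqrt{\beta/m}\le\frac\eta{2\sqrt m}
\end{equation}
except with probability $O(n^{-d})+\Gamma\beta^{-6}$, provided that $K_1$ is large enough.

\paragraph{Step 5: The coupling.}
Given a good $g$, couple the two versions of $(Y,V)$ maximally and use the same independent $Z$. Then draw the tables of each model from their conditional law given $(Y,V,Z)$. For other $g$ use any coupling. By Lemma~\ref{lem:tv} with $M=M_2$, the probability that $g$ is good and the versions differ is $O(\beta^{-6(d+1)}n^{-d})$. If they agree and \eqref{eq:final} holds in both models, the squared norms differ by at most $\eta/\sqrt m$. By Lemma~\ref{lem:good} the total failure probability is $\beta^{-O(1)}n^{-d}$. This settles the case $\eta\le1$.

\paragraph{The case $\eta>1$.}
Let $L=\ln^{K_2}(n+\eta)$ for a sufficiently large $K_2=K_2(c,d)$. If $\eta\le L$, use the coupling for $\eta=1$ and the inequality $1\le L^2/\eta^2$.

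Otherwise put $M=\eta/(L\sqrt m)$, so that $\lambda=1/(mM^2)=L^2/\eta^2\le1$. By Lemma~\ref{lem:tv} we can couple the models so that all $\kappa_e$ with $|w_e|>M$ agree, except with probability $O(\lambda n^{-d})$. By Lemma~\ref{lem:good} and \eqref{eq:crowd}, except with probability $O(\lambda n^{-d})$ we also have $\Gamma\le1/\lambda$, and no $M$-crowded pair collides in the mixed model. When $\Gamma\le1/\lambda$, Lemma~\ref{lem:pairs} shows that the remaining terms of $X$ sum to $\lesssim M$ in each model. Apply Markov's inequality with $r=2+\ln(\eta^2n^d)$. For $K_2$ large enough, each of the two sums is at most $LM/2=\eta/(2\sqrt m)$ in absolute value, except with probability $\eta^{-2}n^{-d}$. The total failure probability is $O(L^2\eta^{-2}n^{-d})$, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
For distinct $a,b\in I$ let $\mathcal E_{ab}$ be the event that, in the first position, $a$ and $b$ have equal entries in the tables of all the $g_j$ and equal bucket bits in $T$. These events are pairwise independent, each with probability $1/(mn^d)$. The expected number that occur is $\mu=\binom t2/(mn^d)\le1$.

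Let $\xi_a$ be the sign in the cell $(1,a)$, and write the sketch of $\{a\}\times\Sigma^{c-1}$ as $\xi_ay$. On $\mathcal E_{ab}$ the sketch of $\{b\}\times\Sigma^{c-1}$ is $\xi_by$. The coefficient of $\xi_a\xi_b$ in $X$ is then $2\|y\|_2^2$. So at least one of the four choices of these two signs gives $|X|\ge2\|y\|_2^2$.

The variable $\|y\|_2^2$ is independent of $\mathcal E_{ab}$ and of the two signs. It has mean $1/t$ and, by \eqref{eq:mass} in the form given by Bonami's inequality for fourth moments, second moment $O(1/t^2)$. By the Paley--Zygmund inequality it is at least $1/(2t)$ with constant probability.

Let $N$ count the pairs $\{a,b\}$ for which $\mathcal E_{ab}$ occurs and $|X|\ge1/t$. We have shown that $\E N=\Omega(\mu)$, and pairwise independence gives $\E N^2\le\mu+\mu^2\le2\mu$. Hence
\[
\Pr[|X|\ge\eps]\ge\frac{(\E N)^2}{\E N^2}=\Omega(\mu)=\Omega\Bigl(\frac1{\eps^2m\,n^d}\Bigr).\qquad\qed
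\]

\end{document}
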